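# Compactness and Universality for Mean Aggregation without the Cut Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-DIDM mover distance compares attributed graphons through iterated optimal transport between normalized neighborhoods. The main theorem of the paper that introduced it says that graphon-signals with degrees bounded below form a compact space in this distance, on which mean-aggregation networks are Lipschitz, quantitatively separating, and universal. We give a short proof of the whole theorem from textbook measure theory. For compactness, we record the law of a vertex state together with the measure of the edges between states. The pairs that occur are characterized by three conditions, each preserved by weak limits. Separation and universality then come from a single finite-subcover argument. The proof uses no regularity lemma, cut distance, transport duality, or Stone–Weierstrass theorem.

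## Table of Contents

1. Introduction and motivation: the two ideas of the proof.
2. Related work: earlier proofs and the sources of our ingredients.
3. Preliminaries: graphon-signals; networks; facts about measures.
4. Mean-IDMs and Mean-DIDMs: states; metrics; the main theorem.
5. Compactness: a closed description of the realizable laws.
6. Lipschitz continuity of mean-MPNNs: factorization through states.
7. Separation and fine-grained expressivity: the covering lemma.
8. Universal approximation: states, laws, and graphon-signals.
9. Distribution-free generalization: a covering-number bound.
10. Discussion and limitations.

## 1 Introduction and motivation

A message passing neural network (MPNN) with mean aggregation sees a neighborhood only as a probability distribution. After $t$ layers, everything it can know about a vertex is contained in a state made of the vertex's previous state and the law of a random neighbor's previous state. This state is the *mean iterated degree measure* (mean-IDM). Its law at a uniformly random vertex is the *mean-DIDM*.

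Liz Lemma and Future Detective [1] compare graphon-signals by the Wasserstein distance between their mean-DIDMs. Their main result, restated as Theorem 4.1 below, has four parts: compactness, Lipschitz continuity, quantitative separation, and universality. Lipschitz continuity is a direct induction. We simplify the other three parts.

The first simplification concerns compactness. The established route proves a stronger theorem first, namely compactness in the cut distance, which rests on the weak regularity lemma and martingale convergence. It must then show that the mean-DIDM is continuous in that distance, through every layer and every division by a degree. We omit both steps and never make the graphons converge. We push their vertex and edge measures to the compact state space and take weak limits there. The density of the limiting edge measure is a graphon with the required mean-DIDM.

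The second simplification concerns expressivity. In [1], one builds algebras of network functions and applies Stone–Weierstrass. Quantitative separation then needs a further argument with Kantorovich–Rubinstein duality and Arzelà–Ascoli. We use one finite subcover of the space of pairs to find a network whose output distance dominates any given continuous discrepancy, up to $\varepsilon$. When the discrepancy is the metric, this is quantitative separation. When it is $F(x)-F(y)$, an explicit readout turns the network into an approximation of $F$.

## 2 Related work

Distances built from iterated optimal transport include the Weisfeiler–Lehman distance of Chen, Lim, Mémoli, Wan and Wang [2], which already uses normalized neighborhoods, and the Tree Mover's Distance of Chuang and Jegelka [3]. Grebík and Rocha [4] developed iterated degree measures for graphons. Böker, Levie, Huang, Villar and Morris [5] connected them to MPNNs. Rauchwerger, Jegelka and Levie [6] added attributes and proved the normalized-sum counterpart of Theorem 4.1. Our Lipschitz estimate and the layer-by-layer form of our separation argument follow these works and [1].

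In [1, 4, 5, 6], compactness of the set of graphon DIDMs is inherited from the Lovász–Szegedy theorem [7] or an extension of it to signals, such as Levie's [8]. The sparse theory of Amran, Gilat and Levie [9] also passes through a finer compact metric, the action metric.

The continuity step on this route needs care. The argument in [1] asserts that cut convergence gives $L^1$ convergence of the normalized rows, which fails for quasirandom graphs converging to the constant $1/2$. Separately, [1] treats the closure of the affine functionals $\mu\mapsto\int u\,d\mu$ as an algebra, whereas a nonlinear readout is needed to form products. Neither step occurs below, and we use no result of [1].

The principle that separation implies approximation appears in Chen, Villar, Chen and Bruna [10]. Geerts and Reutter [11, Theorem 6.1] state it for classes closed under concatenation and post-composition. Lemma 7.1 is a form of this principle, arranged so that quantitative separation is its first step. Its readout is McShane's extension formula [12].

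Two results are closest to our compactness proof. Grebík and Rocha [4, Section 6.3] recover a kernel from an infinite-depth DIDM as a Radon–Nikodym derivative. Frenkel [13, Proposition 5.9] shows, in analogy with Benjamini–Schramm theory, that the measures making a canonical kernel reversible form a weakly closed set. We combine these two ideas at finite depth. Mean states do not record degrees, so the edge measure cannot be read from the mean-DIDM, and we carry it as a second variable.

## 3 Preliminaries

Fix $d\ge1$, $r>0$, $\alpha\in(0,1]$ and a depth $L\ge0$. Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $B_r^d\subset\mathbb R^d$ be the closed ball of radius $r$. Vector norms are Euclidean.

The space $\mathrm{WL}^d_{r,\alpha}$ consists of the pairs $(W,f)$ in which $W:[0,1]^2\to[0,1]$ is symmetric and measurable, $f:[0,1]\to B_r^d$ is measurable, and
$$\deg_W(x):=\int_0^1W(x,y)\,dy\ge\alpha\quad\text{for a.e. }x.$$
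We take Borel representatives. The *neighbor law* of $x$ is
$$m_x:=\frac{W(x,\cdot)}{\deg_W(x)}\,\lambda,$$
with $m_x:=\lambda$ on the null set where the degree vanishes. Thus $m_x\ll\lambda$ for every $x$. Finite attributed graphs are represented by step functions.

A *network*, or depth-$L$ mean-MPNN, consists of Lipschitz maps $\phi^{(0)},\dots,\phi^{(L)},\psi$ between Euclidean spaces of arbitrary compatible dimensions. Its features and output are
$$\mathbf h^{(0)}=\phi^{(0)}\circ f,\qquad \mathbf h^{(t+1)}(x)=\phi^{(t+1)}\Big(\mathbf h^{(t)}(x),\int\mathbf h^{(t)}\,dm_x\Big),\qquad \mathbf H(W,f)=\psi\Big(\int\mathbf h^{(L)}\,d\lambda\Big).$$
Put $C_t:=\prod_{s\le t}\mathrm{Lip}(\phi^{(s)})$ and $C_{\phi,\psi}:=\mathrm{Lip}(\psi)\,C_L$.

For a compact metric space $(K,\rho)$, let $\mathcal P(K)$ be the set of Borel probability measures on $K$. It carries the metric $W_1(\mu,\nu)=\inf_\pi\int\rho\,d\pi$, where $\pi$ ranges over couplings of $\mu$ and $\nu$. Besides the Fubini and Radon–Nikodym theorems, the main proof uses the following standard facts [14, 15].

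- **(F1)** The space $\mathcal P(K)$ is compact, and $W_1$ metrizes weak convergence. Every sequence of measures on $K$ of mass at most one has a weakly convergent subsequence. If $\mu_n\to\mu$ in $\mathcal P(K)$, then $\mu_n\otimes\mu_n\to\mu\otimes\mu$.
- **(F2)** The space $C(K)$ is separable. Finite Borel measures satisfy $\mu\le\nu$ if and only if $\int g\,d\mu\le\int g\,d\nu$ for all nonnegative $g\in C(K)$. In particular, continuous functions determine measures, and inequalities between measures pass to weak limits.
- **(F3)** Every $\mu\in\mathcal P(K)$ is the pushforward $Z_\#\lambda$ under some Borel map $Z:[0,1]\to K$.

## 4 Mean-IDMs and Mean-DIDMs

We use the definitions of [1], dropping the superscript "mean".

**States and metrics.** Let $H_0:=B_r^d$ with the Euclidean metric $\rho_0$, and set
$$H_{t+1}:=H_t\times\mathcal P(H_t),\qquad \rho_{t+1}\big((z,\nu),(z',\nu')\big):=\rho_t(z,z')+W_1(\nu,\nu').$$
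By (F1) and induction, every $H_t$ and every $\mathcal P(H_t)$ is compact.

**The states of a graphon-signal.** The mean-IDM maps $\gamma_t:[0,1]\to H_t$ of $(W,f)$ are given by
$$\gamma_0:=f,\qquad\gamma_{t+1}(x):=\big(\gamma_t(x),(\gamma_t)_\#m_x\big).\tag{1}$$
They are Borel by induction. Indeed, the maps $\nu\mapsto\int u\,d\nu$ with $u\in C(H_t)$ generate the Borel sets of $\mathcal P(H_t)$, and $x\mapsto\int u\circ\gamma_t\,dm_x$ is Borel by Fubini.

The mean-DIDM and the mover distance are
$$\Gamma(W,f):=(\gamma_L)_\#\lambda,\qquad \delta_L\big((W,f),(V,g)\big):=W_1\big(\Gamma(W,f),\Gamma(V,g)\big).$$
Let $\sim$ identify graphon-signals at distance zero. By definition, $(\mathrm{WL}^d_{r,\alpha}/\!\sim,\delta_L)$ is isometric to
$$\mathcal X_L:=\Gamma(\mathrm{WL}^d_{r,\alpha})\subset\mathcal P(H_L).$$

**Theorem 4.1.**

**(A) Compactness.** *The spaces $H_L$, $\mathcal P(H_L)$ and $(\mathrm{WL}^d_{r,\alpha}/\!\sim,\delta_L)$ are compact.*

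**(B) Lipschitz continuity.** *Every network induces $C_t$-Lipschitz maps $h_t$ on $H_t$ and a $C_{\phi,\psi}$-Lipschitz map $N$ on $\mathcal P(H_L)$ such that $\mathbf h^{(t)}=h_t\circ\gamma_t$ and $\mathbf H=N\circ\Gamma$. In particular, $\mathbf H$ is $C_{\phi,\psi}$-Lipschitz for $\delta_L$.*

**(C) Quantitative separation.** *For all $\varepsilon,C>0$ there is $\tau>0$ with the following property. If $\mu,\nu\in\mathcal P(H_L)$ satisfy $|N(\mu)-N(\nu)|\le\tau$ for every scalar network with $C_{\phi,\psi}\le C$, then $W_1(\mu,\nu)\le\varepsilon$. It suffices to test finitely many networks, chosen independently of $\mu$ and $\nu$.*

**(D) Universality.** *The scalar maps $h_t$ are uniformly dense in $C(H_t)$ for each $t\le L$. Scalar network outputs are uniformly dense in $C(\mathcal P(H_L))$ and in $C(\mathrm{WL}^d_{r,\alpha}/\!\sim)$.*

## 5 Compactness

A state $z\in H_L$ contains its earlier states $z_t\in H_t$ and its neighbor laws $\nu_t^z\in\mathcal P(H_t)$. They are defined by $z_L=z$ and $z_{t+1}=(z_t,\nu_t^z)$. For $t<L$ and $u\in C(H_t)$, put
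$$\Delta_{t,u}(z,z'):=u(z'_t)-\int u\,d\nu_t^z.$$
This is a continuous function on $H_L\times H_L$. It compares the value of $u$ at a neighbor $z'$ with the average that $z$ predicts.

Let $\mu\in\mathcal P(H_L)$, and let $\eta$ be a nonnegative Borel measure on $H_L\times H_L$. Call $(\mu,\eta)$ *admissible* if

- **(a)** $\eta$ is symmetric and $\eta\le\mu\otimes\mu$;
- **(b)** the first marginal of $\eta$ is at least $\alpha\mu$;
- **(c)** $\int g(z)\,\Delta_{t,u}(z,z')\,d\eta(z,z')=0$ for all $g\in C(H_L)$, $t<L$ and $u\in C(H_t)$.

**Proposition 5.1.** *A measure $\mu\in\mathcal P(H_L)$ lies in $\mathcal X_L$ if and only if $(\mu,\eta)$ is admissible for some $\eta$.*

*Proof.* Suppose $\mu=\Gamma(W,f)$, and take the edge measure
$$\eta:=(\gamma_L\times\gamma_L)_\#\big(W(x,y)\,dx\,dy\big).$$
Condition (a) holds because $W$ is symmetric and at most one. Condition (b) follows from the degree floor. By (1), for every $x$,
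$$\int W(x,y)\,\Delta_{t,u}\big(\gamma_L(x),\gamma_L(y)\big)\,dy=\int W(x,y)\,u(\gamma_t(y))\,dy-\deg_W(x)\int u\circ\gamma_t\,dm_x=0.$$
Multiplying by $g(\gamma_L(x))$ and integrating over $x$ gives (c).

Conversely, let $(\mu,\eta)$ be admissible. By (a) and Radon–Nikodym, $\eta$ has a Borel density $w:H_L\times H_L\to[0,1]$ with respect to $\mu\otimes\mu$. Its transpose is also a density, so by averaging the two we may take $w$ symmetric. By (b), (c), Fubini and (F2), for $\mu$-a.e. $z$,
$$\int w(z,z')\,d\mu(z')\ge\alpha,\qquad\int w(z,z')\,\Delta_{t,u}(z,z')\,d\mu(z')=0.\tag{2}$$
One null set serves for all $t$ and $u$, because $C(H_t)$ is separable and the second integral is continuous in $u$.

By (F3), choose a Borel map $Z:[0,1]\to H_L$ with $Z_\#\lambda=\mu$. Write $Z_t(x):=Z(x)_t$, and define
$$W(x,y):=w(Z(x),Z(y)),\qquad f:=Z_0.$$
For a.e. $x$, statement (2) at $z=Z(x)$ says that $\deg_W(x)\ge\alpha$ and that
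$$\int u\circ Z_t\,dm_x=\int u\,d\nu_t^{Z(x)}\qquad\text{for all }t<L\text{ and }u\in C(H_t).$$
Hence $(W,f)\in\mathrm{WL}^d_{r,\alpha}$ and
$$Z_{t+1}(x)=\big(Z_t(x),(Z_t)_\#m_x\big)\quad\text{for a.e. }x.$$
This is the recursion (1). Since $m_x\ll\lambda$, maps that agree a.e. give the same pushforward of $m_x$. Induction from $\gamma_0=Z_0$ therefore gives $\gamma_t=Z_t$ a.e. for all $t\le L$. So $\Gamma(W,f)=Z_\#\lambda=\mu$. ∎

*Proof of Theorem 4.1(A).* It remains to show that $\mathcal X_L$ is compact. Given $\mu_n\in\mathcal X_L$, choose admissible pairs $(\mu_n,\eta_n)$. Each $\eta_n$ has mass at most one, so by (F1) a subsequence converges weakly to a pair $(\mu,\eta)$.

Transposes, marginals and the products $\mu_n\otimes\mu_n$ converge along this subsequence, so (a) and (b) pass to the limit by (F2). Condition (c) passes to the limit because its integrand is continuous. Thus $(\mu,\eta)$ is admissible, and $\mu\in\mathcal X_L$ by Proposition 5.1. ∎

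## 6 Lipschitz continuity of mean-MPNNs

*Proof of Theorem 4.1(B).* Define
$$h_0:=\phi^{(0)},\qquad h_{t+1}(z,\nu):=\phi^{(t+1)}\Big(h_t(z),\int h_t\,d\nu\Big),\qquad N(\mu):=\psi\Big(\int h_L\,d\mu\Big).\tag{3}$$
Suppose $h_t$ is $C_t$-Lipschitz, as is true for $t=0$. For every coupling $\pi$ of $\nu,\nu'\in\mathcal P(H_t)$,
$$\Big\|\int h_t\,d\nu-\int h_t\,d\nu'\Big\|\le\int\|h_t(z)-h_t(z')\|\,d\pi\le C_t\int\rho_t\,d\pi.$$
So $\nu\mapsto\int h_t\,d\nu$ is $C_t$-Lipschitz for $W_1$. By the definition of $\rho_{t+1}$, the map $h_{t+1}$ is then $C_{t+1}$-Lipschitz. The same estimate at $t=L$ gives $\mathrm{Lip}(N)\le C_{\phi,\psi}$.

Substituting (1) into (3) shows that $h_t\circ\gamma_t$ obeys the recursion defining $\mathbf h^{(t)}$. The two are therefore equal, and $\mathbf H=N\circ\Gamma$. ∎

## 7 Separation and fine-grained expressivity

Let $\mathcal F$ be a nonempty family of continuous maps from a compact metric space $K$ to Euclidean spaces. Call $\mathcal F$ *stable* if it contains $(h,h')$ and $\chi\circ h$ whenever $h,h'\in\mathcal F$ and $\chi$ is a Lipschitz map between Euclidean spaces.

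**Lemma 7.1.** *Let $\mathcal F$ be stable and separate the points of $K$, and let $\varepsilon>0$.*

*(i) For every continuous $c:K\times K\to\mathbb R$ vanishing on the diagonal, some $h\in\mathcal F$ satisfies*
$$c(x,y)<\varepsilon+\|h(x)-h(y)\|\qquad\text{for all }x,y\in K.$$

*(ii) Every $F\in C(K)$ is uniformly within $\varepsilon$ of a scalar member of $\mathcal F$.*

*Proof.* (i) For each $h\in\mathcal F$, the pairs $(x,y)$ satisfying the inequality form an open set. These sets cover $K\times K$: any $h$ works when $x=y$, and a large multiple of a separating map works when $x\ne y$. Take a finite subcover and concatenate its maps. Concatenation can only increase the right side.

(ii) Take $h$ from (i) for $c(x,y)=F(x)-F(y)$, and set
$$\chi(v):=\min_{y\in K}\big\{F(y)+\|v-h(y)\|\big\}.$$
This is a minimum of 1-Lipschitz functions, so it is 1-Lipschitz and $\chi\circ h\in\mathcal F$. The choice $y=x$ gives $\chi(h(x))\le F(x)$, and (i) gives $\chi(h(x))\ge F(x)-\varepsilon$. ∎

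Let $\mathcal F_t$ be the family of all maps $h_t$ in (3), and let $\mathcal N$ be the family of all maps $N$. These families are stable. Two networks can run side by side, and a Lipschitz post-composition can be absorbed into the last update or the readout.

**Proposition 7.2.** *The family $\mathcal F_t$ separates the points of $H_t$ for each $t\le L$, and $\mathcal N$ separates the points of $\mathcal P(H_L)$.*

*Proof.* The family $\mathcal F_0$ contains the identity. Suppose $\mathcal F_t$ separates points. By Lemma 7.1(ii), its scalar members are dense in $C(H_t)$. By (F2), the maps $\nu\mapsto\int h\,d\nu$ with $h\in\mathcal F_t$ therefore separate $\mathcal P(H_t)$.

If $t<L$, the maps $(z,\nu)\mapsto(h(z),\int h\,d\nu)$ thus separate $H_{t+1}$, and they belong to $\mathcal F_{t+1}$ by taking the identity as the update. If $t=L$, the maps $\nu\mapsto\int h\,d\nu$ belong to $\mathcal N$. ∎

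*Proof of Theorem 4.1(C).* Apply Lemma 7.1(i) to $\mathcal N$ with $c=W_1$. We obtain a single network $N=(N_1,\dots,N_k)$ such that
$$W_1(\mu,\nu)<\varepsilon/2+\|N(\mu)-N(\nu)\|\qquad\text{for all }\mu,\nu\in\mathcal P(H_L).$$
Choose $s>0$ with $sC_{\phi,\psi}\le C$ for this network. Then $sN_1,\dots,sN_k$ are scalar networks with Lipschitz bound at most $C$. If each takes values within $\tau:=s\varepsilon/(2\sqrt k)$ of each other at $\mu$ and $\nu$, then $\|N(\mu)-N(\nu)\|\le\varepsilon/2$. Hence $W_1(\mu,\nu)<\varepsilon$. ∎

## 8 Universal approximation

*Proof of Theorem 4.1(D).* By Proposition 7.2, Lemma 7.1(ii) applies to $\mathcal F_t$ on $H_t$ and to $\mathcal N$ on $\mathcal P(H_L)$. It also applies to the restriction of $\mathcal N$ to $\mathcal X_L$, which is compact by part (A). ∎

This completes the proof of Theorem 4.1. Vector-valued targets are handled by concatenating scalar approximants.

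**Finite graphs.** Part (D) restricts to finite graphs of all sizes with normalized degrees at least $\alpha$. A target defined only on these graphs is uniformly approximable exactly when it is uniformly continuous for $\delta_L$. Necessity follows from (B). For sufficiency, extend the target to the compact closure of these graphs in $\mathcal X_L$ and apply Lemma 7.1(ii).

**ReLU networks.** The proof of Lemma 7.1 also works with the $\ell_1$ norm. Moreover, the open sets
$$\{x:F(y)+\|h(x)-h(y)\|_1<F(x)+\varepsilon\},\qquad y\in K,$$
cover $K$. Taking the minimum in $\chi$ only over the points $y$ of a finite subcover still gives error at most $\varepsilon$. The construction then uses only affine maps, absolute values and finite minima, which ReLU networks represent exactly. So (C) and (D) hold with ReLU multilayer perceptrons as updates and readouts.

## 9 Distribution-free generalization

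We record the usual learning-theoretic consequence. Let $\kappa(\varepsilon)$ be the $\varepsilon$-covering number of $\mathcal X_L$, which is finite by (A). For $B,C>0$, let $\mathcal H$ consist of the networks with $C_{\phi,\psi}\le C$ and outputs in the ball of radius $B$ in $\mathbb R^q$. Fix a measurable loss with values in $[0,1]$ that is $\Lambda$-Lipschitz in the prediction. Write $R$ for the risk and $\widehat R_n$ for the empirical risk on $n$ independent samples.

**Corollary 9.1.** *For every data distribution, $\varepsilon>0$ and $p\in(0,1)$, with probability at least $1-p$,*
$$\sup_{N\in\mathcal H}|R(N)-\widehat R_n(N)|\le2\Lambda\varepsilon+\sqrt{\frac{q\,\kappa\big(\varepsilon/(4C)\big)\log(1+8B/\varepsilon)+\log(2/p)}{2n}}.$$

*Proof.* Partition the output ball into at most $(1+8B/\varepsilon)^q$ cells of diameter at most $\varepsilon/2$. Classify networks by the cells containing their values on a smallest $\varepsilon/(4C)$-net of $\mathcal X_L$. By (B), networks in the same class are uniformly within $\varepsilon$ of each other. Apply Hoeffding's inequality to one member of each class and take a union bound. Passing to another member changes each risk by at most $\Lambda\varepsilon$. ∎

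The bound stated in [1] for arbitrary Lipschitz classes has $\log\kappa$ in place of a multiple of $\kappa$. That form fails in general. Take the uniform distribution on $2n$ points at mutual distance one, all $\{0,1\}$-valued predictors, and the loss $\min\{|z|,1\}$ of a prediction $z$. The indicator of the unsampled points has a risk gap of at least $1/2$, although $(\log\kappa)/n\to0$.

## 10 Discussion and limitations

The degree floor enters the proof through condition (b), which keeps the limiting degrees positive. It cannot simply be replaced by positivity of the degrees. Let $W_n$ be the complete bipartite graphon between $[0,1/n]$ and its complement, with distinct attributes $a$ and $b$ on the two parts. The depth-one mean-DIDMs converge to the point mass at the state "attribute $b$, all neighbors have attribute $a$". No graphon-signal with positive degrees has this law, since $f=b$ a.e. forces almost every neighbor to have attribute $b$.

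Our argument yields a graphon that realizes the limiting mean-DIDM. This graphon need not be a cut limit of the sequence, and Theorem 4.1 does not require it to be. As in [1], we obtain no explicit bounds on $\tau$ or on the widths of the approximating networks.
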